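\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\Lg}{Lg}
\DeclareMathOperator{\KL}{KL}

\title{The Exact Price of Heavy Tails and Mixing in Sparse Learning\\
from Locally Stationary Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse regression for time series must cope with heavy-tailed noise and temporal
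dependence at once. We determine what the two cost together. For every integrable tail
bound and every sequence of $\beta$-mixing coefficients tending to zero, we define an
explicit information function $I(a,\mu)$. In sparse time-varying additive models, an
error of size $a$ on a fraction $\mu$ of the observations can be avoided if and only if
$T\,I(a,\mu)$ exceeds the entropy of the model at scale $a$. This holds up to constants
that depend on neither the tail nor the mixing rate. One estimator is optimal at all
scales, without knowing the mixing rate and without any condition on the design. The
same function gives the exact minimax rate for time-varying linear models with Lasso or
total variation sparsity. Consistency is possible exactly when $s\log d=o(T)$, however
heavy the tails and however slow the mixing. The rate of independent Gaussian data is
attainable in the linear model exactly when the Doukhan--Massart--Rio integral is finite.
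The upper bounds rest on a localized concentration inequality, and the lower bounds on a
least favourable time series built for arbitrary tail and mixing profiles.
\end{abstract}

\section{Introduction}

Sparse methods can learn from $T$ observations of $d\gg T$ covariates when only $s$ of
them matter. With independent Gaussian data, a linear model is estimated with error
$\sqrt{s\log d/T}$. Economic and environmental series depart from this benchmark in
three ways: the noise has heavy tails, the observations are dependent, and the regression
function drifts with time.

\citet{WABL} brought the three features into one model, that of heavy-tailed locally
stationary time series (LSTS). They give oracle inequalities for Lasso and total
variation estimators when the mixing coefficients decay faster than exponentially. For
regularly varying noise they need a tail index above $3$ and a sample size polynomial in
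$d$. In their Pareto example the slow rate is slower than $T^{-1/29}$. They give no lower
bounds, which leaves the basic question open: how much accuracy do heavy tails and
dependence really cost?

We answer this for every tail and every mixing rate. As an illustration, let the noise
have Pareto index $p>1$ and let $\beta(k)\asymp k^{-b}$ with $b>0$. Off the curve
$1/b+2/p=1$, the minimax error in sparse linear regression is of order
\begin{equation}\label{eq:intro}
\Big(\frac{s\log d}{T}\Big)^{\min\left\{\frac12,\ \frac{p-1}{p}\cdot\frac{b}{b+1}\right\}}.
\end{equation}
On one side of the curve, tails and dependence cost only a constant. On the other side
their exponents multiply. Thus $p=3$ is harmless for independent data and $b=2$ is
harmless for bounded noise, but together they slow down every estimator.

\paragraph{Related works.}
For independent data, the price of infinite variance is known in mean estimation
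\citep{DLLO} and has been studied in linear regression \citep{SZF}. See also
\citet{LN} on minimax nonparametric regression with heavy-tailed noise. For mixing data,
upper bounds have been obtained for model selection \citep{BCV}, the Lasso
\citep{WLT,BGS}, empirical risk minimization \citep{RBE,DM} and median-of-means
\citep{LT}. Lower bounds that reflect dependence are available in special settings,
such as long-memory errors with a fixed design \citep{HH} and conditional value-at-risk
under exponential mixing \citep{MMAR}. We know of no matching bounds for regression under
general tail and mixing profiles.

The closest work is probabilistic. \citet{DMR94,DMR95} identified the integral that
governs the central limit theorem for mixing sequences, and the exponent in
\eqref{eq:intro} appears in the strong laws of \citet{Rio95}. Those results concern
sample averages. They do not say what a robust estimator can or cannot achieve.

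Our upper bounds use their method of truncation and coupling. Estimation by pairwise
tests goes back to Le Cam and to \citet{Birge}. We take sign tests from \citet{Yat},
clipping from \citet{Cat}, and the min-max selection rule from \citet{BBS}. Long runs of
equal values are a classical source of counterexamples for mixing sequences
\citep{DMR94}. Here we tilt such runs at all scales at once to obtain statistically
indistinguishable models.

\paragraph{Contributions.}
We introduce the information function $I(a,\mu)$ and prove that it controls both
concentration (Proposition~\ref{prop:conc}) and Kullback--Leibler divergence
(Proposition~\ref{prop:lf}), with absolute constants. This yields upper and lower bounds
for general bounded classes of time-varying regression functions
(Theorems~\ref{th:oracle}--\ref{th:lower}). The bounds match at every error size for
sparse additive models (Theorem~\ref{th:add}). For linear models with Lasso or total
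variation sparsity we obtain the exact minimax rate in $s$, $d$ and $T$
(Theorem~\ref{th:lin}). None of these results assumes a finite variance or a rate of
mixing. They are information-theoretic: our estimators search over finite nets and are
not claimed to run in polynomial time.

\paragraph{Layout of the paper.}
Section~\ref{sec:back} gives the model and defines $I$. Section~\ref{sec:est} describes
the estimators, and Section~\ref{sec:conc} the concentration inequalities.
Section~\ref{sec:oracle} contains the oracle inequalities and minimax rates.
Section~\ref{sec:lf} constructs the least favourable series, and
Section~\ref{sec:concl} concludes. The remaining proofs are in the appendices.

\paragraph{Notation.}
We write $z\vee z'=\max(z,z')$, $z_+=z\vee0$, $\sgn(0)=0$ and $\Lg(z)=\log(e/z)$. The
Euclidean norm is $\|\cdot\|_2$. The symbols $\lesssim$ and $\asymp$ hide constants that
may depend on fixed model parameters. The dependence of the constants $c,C>0$ is
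specified in each theorem.

\section{Background on heavy-tailed LSTS}\label{sec:back}

We observe $(X_t,Y_t)\in\mathcal X\times\R$, with $\mathcal X\subseteq\R^d$ a Borel set,
from the model
\begin{equation}\label{eq:model}
Y_t=m^\star(t/T,X_t)+\varepsilon_t,\qquad \E[\varepsilon_t\mid X_t]=0,\qquad t=1,\dots,T.
\end{equation}
The law of the sample may depend on $T$. The design measure is
\[
\Pi(A)=\frac1T\sum_{t=1}^T\Pb\big((t/T,X_t)\in A\big),\qquad A\subseteq[0,1]\times\mathcal X.
\]
For an estimator $\hat m$, the quantity $\E\,\Pi\{|\hat m-m^\star|>z\}$ is the expected
fraction of an independent test trajectory on which the error exceeds $z$. The
generalization error is $R(\hat m,m^\star)=\E\int(\hat m-m^\star)^2\,d\Pi$.

\subsection{Locally stationary time series}

\begin{definition}[\citealp{Vogt}]
The covariates are \emph{locally stationary} if for each $u\in[0,1]$ there is a strictly
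stationary process $X_t(u)$ with $\|X_t-X_t(u)\|\le(|t/T-u|+1/T)\,U_{t,T}(u)$, where
some positive moment of the variables $U_{t,T}(u)$ is bounded uniformly.
\end{definition}

For random elements $U,U'$, let $\beta(U,U')$ be the total variation distance between
their joint law and the product of their marginals.

\begin{definition}
A \emph{mixing profile} is a nonincreasing sequence $\beta(k)\to0$ with $\beta(0)=1$. Its
inverse is
\[
\Lambda(v)=\min\{k\ge1:\beta(k)\le v\},\qquad 0<v\le1.
\]
\end{definition}

For $v<1$ and $k\ge0$, we have $\Lambda(v)>k$ if and only if $\beta(k)>v$.

\subsection{Heavy-tailed distributions}

\begin{definition}
A \emph{tail profile} is a nonincreasing integrable function $Q:(0,1]\to[1,\infty)$.
\end{definition}

The value $Q(v)$ will bound the upper $v$-quantile of $|\varepsilon_t|$. The
normalization $Q\ge1$ says that this bound is at least the bound on the signal.

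\begin{example}
Sub-Weibull noise corresponds to $Q(v)=\Lg(v)^{1/\eta_2}$ with $\eta_2>0$. Pareto noise
of index $p>1$ corresponds to $Q(v)=v^{-1/p}$.
\end{example}

\subsection{The information function}

\begin{definition}\label{def:I}
For $a,\mu\in(0,1]$, define $w_a\in(0,a]$ by $\int_0^{w_a}Q=a$. Put $\tau_a=Q(w_a)$ and
\[
V(a,\mu)=\int_0^1\Lambda\big(\mu(v\vee w_a)\big)\,Q(v\vee w_a)\,Q(v)\,dv,
\qquad
I(a,\mu)=\frac{\mu a^2}{V(a,\mu)}.
\]
For $x>0$, the two inverses of $I$ are
\[
\pi(a,x)=\sup\{\mu\in(0,1]:I(a,\mu)\le x\},\qquad
\omega(x)=\sup\{a\in(0,1]:I(a,1)\le x\}.
\]
\end{definition}

With independent Gaussian noise of variance $\sigma^2$, a shift of size $a$ on a region of
frequency $\mu$ carries information of order $\mu a^2/\sigma^2$ per observation. So $V$
plays the role of a variance. It depends on $a$ because noise above $\tau_a$ can be clipped
at the cost of a bias $a$. It depends on $\mu$ because mixing allows an event of
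probability $\mu v$ to persist for $\Lambda(\mu v)$ steps. By monotone convergence,
\begin{equation}\label{eq:dmr}
V(a,1)\uparrow\int_0^1\Lambda(v)Q(v)^2\,dv\qquad\text{as }a\downarrow0.
\end{equation}
The limit is the Doukhan--Massart--Rio integral. It may be infinite.

\section{Estimation procedure}\label{sec:est}

Let $\mathcal F$ be a finite set of measurable functions on $[0,1]\times\mathcal X$, and
write $f_t=f(t/T,X_t)$. Given $a\ge0$ and an odd function $\psi$, we compare two
candidates only where they clearly disagree:
\[
\varphi^{f,g}_t=\sgn(f_t-g_t)\,\ind\{|f_t-g_t|>8a\},\qquad
\Psi(f,g)=\frac1T\sum_{t=1}^T\varphi_t^{f,g}\,\psi\Big(Y_t-\frac{f_t+g_t}2\Big).
\]
Then $\Psi(g,f)=-\Psi(f,g)$, and a positive value of $\Psi(f,g)$ favours $f$.

\begin{definition}\label{def:est}
The estimator $\hat f(\mathcal F,a,\psi)$ minimizes $\max_{g\in\mathcal F}\Psi(g,f)$ over
$f\in\mathcal F$, with ties broken in a fixed order.
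\end{definition}

We use two choices of $\psi$: the identity, and the projection $\psi_a$ onto
$[-\tau_a-3a,\tau_a+3a]$.

\paragraph{Combining the scales.}
Let $\mathcal M$ be a class of functions bounded by $1$ and totally bounded in the
supremum norm. Let $\mathcal F_a$ be a smallest $a$-cover of $\mathcal M$ in this norm,
and put $H(a)=\log(2|\mathcal F_a|)$. With $a_k=2^{-k}$, set $\hat f_0=\hat m_0=0$ and
$\hat f_k=\hat f(\mathcal F_{a_k},a_k,\psi_{a_k})$ for $k\ge1$. At each point, let
$\hat m_k$ be the projection of $\hat f_k$ onto
$[\hat m_{k-1}-30a_k,\ \hat m_{k-1}+30a_k]$. Our estimator is the uniform limit
$\hat m=\lim_k\hat m_k$. It does not depend on $\beta$.

Let $\tilde m$ be the same estimator with every $\psi_{a_k}$ replaced by the identity. It
depends on neither $\beta$ nor $Q$.

\subsection{Assumptions}

Fix a mixing profile $\beta$ and a tail profile $Q$, and put $Z_t=(X_t,\varepsilon_t)$.

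\begin{assumption}\label{A1}
The covariates are locally stationary.
\end{assumption}

\begin{assumption}\label{A2}
For all $t,k\ge1$, we have $\beta\big((Z_i)_{i\le t},(Z_i)_{i\ge t+k}\big)\le\beta(k)$.
\end{assumption}

\begin{assumption}\label{A3}
For all $t$ and $v\in(0,1)$, we have $\Pb(|\varepsilon_t|>Q(v)\mid X_t)\le v$ almost surely.
\end{assumption}

Under Assumption~\ref{A3}, $|\varepsilon_t|$ is conditionally stochastically dominated by
$Q(U)$ with $U$ uniform. Hence
\begin{equation}\label{eq:bias}
\E[(|\varepsilon_t|-\tau_a)_+\mid X_t]\le\int_0^{w_a}Q=a.
\end{equation}

\begin{remark}
Our upper bounds do not use Assumption~\ref{A1}, and our lower bounds have strictly
stationary covariates. Nonstationarity of the covariates therefore has no price. Only the
time variation of $m^\star$ matters. Corollary~\ref{cor:conc},
Theorem~\ref{th:scales}(ii) and Theorem~\ref{th:lin} need only the unconditional form of
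Assumption~\ref{A3}.
\end{remark}

\section{Concentration inequalities for heavy-tailed LSTS}\label{sec:conc}

The first inequality is localized. A sum supported on a set $A$ may deviate by
$a\,\Pi(A)$ free of charge, and we bound the excess.

\begin{proposition}\label{prop:conc}
Let Assumptions~\ref{A2} and~\ref{A3} hold, and let $a,\mu\in(0,1]$ and $B\ge1$. For
$i=1,\dots,N$, let $A_i\subseteq[0,1]\times\mathcal X$ be measurable, and let $W_t^i$ be
measurable functions of $Z_t$ with
\[
|W_t^i|\le B\,\ind\{(t/T,X_t)\in A_i\}\,\min(|\varepsilon_t|\vee1,\tau_a).
\]
Then
\[
\E\max_{i\le N}\Big[\frac1T\sum_{t=1}^T(W_t^i-\E W_t^i)-a\,\Pi(A_i)\Big]_+
\le a\mu\Big(2B+1+\frac{16B^2\log(2N)}{T\,I(a,\mu)}\Big).
\]
\end{proposition}

The case $\mu=1$ gives a maximal inequality of the type proved by \citet{DMR95}.

\begin{corollary}\label{cor:conc}
Let Assumptions~\ref{A2} and~\ref{A3} hold, and let $W_t^i$ be measurable functions of
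$Z_t$ with $|W_t^i|\le|\varepsilon_t|\vee1$. For every $a\in(0,1]$,
\[
\E\max_{i\le N}\Big|\frac1T\sum_{t=1}^T(W_t^i-\E W_t^i)\Big|
\le a\Big(6+\frac{32\log(2N)}{T\,I(a,1)}\Big).
\]
\end{corollary}

Only $\log N$ appears, even for polynomial tails and polynomial mixing. The reason is that
large noise values and coupling failures are common to all $N$ sums, so they are paid for
once.

\section{Oracle inequalities and minimax rates}\label{sec:oracle}

In every minimax statement, the infimum is over all estimators. The supremum is over all
$m^\star$ in the stated class and all laws satisfying \eqref{eq:model} and
Assumptions~\ref{A1}--\ref{A3}.

\subsection{Rates without design conditions}

\subsubsection{General classes}

\begin{theorem}[Oracle inequality]\label{th:oracle}
Let Assumptions~\ref{A2} and~\ref{A3} hold. For any finite $\mathcal F$ and any
$a\in(0,1]$, the estimator $\hat f=\hat f(\mathcal F,a,\psi_a)$ satisfies
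\[
\E\,\Pi\{|\hat f-m^\star|>10a\}\le
\frac3a\min_{f\in\mathcal F}\int(|f-m^\star|-a)_+\,d\Pi
+530\,\pi\Big(a,\frac{\log(2|\mathcal F|)}T\Big).
\]
\end{theorem}

\begin{theorem}[All scales at once]\label{th:scales}
Let Assumptions~\ref{A2} and~\ref{A3} hold, and let $m^\star\in\mathcal M$.
\begin{itemize}
\item[(i)] For every $a\in(0,1]$,
$\ \E\,\Pi\{|\hat m-m^\star|>80a\}\le1060\,\pi(a,H(a)/T)$.
\item[(ii)] If $a_*\in(0,1]$ satisfies $T\,I(a_*,1)\ge H(a_*)$, then for every
$a\in[a_*,1]$,
\[
\E\,\Pi\{|\tilde m-m^\star|>80a\}\le204\,a_*/a.
\]
\end{itemize}
\end{theorem}

The converse uses a notion of shattering adapted to the fixed time grid.

\begin{definition}
The class $\mathcal M$ \emph{shatters $D=KJ$ cells at height $z$} if there are
\begin{itemize}
\item a partition of $\{1,\dots,T\}$ into intervals $B_1,\dots,B_K$ of size at most $2T/K$,
\item weights $\chi_t\in[0,1]$, at least $T/4$ of which equal $1$,
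\item distinct points $x_0,x_1,\dots,x_J\in\mathcal X$,
\end{itemize}
such that for every $\sigma\in\{-1,1\}^{K\times J}$, some $m_\sigma\in\mathcal M$
satisfies $m_\sigma(t/T,x_0)=0$ and $m_\sigma(t/T,x_i)=z\chi_t\sigma_{li}$ for all $l$,
all $t\in B_l$ and all $1\le i\le J$.
\end{definition}

\begin{theorem}[Lower bound]\label{th:lower}
If $a\in(0,1]$ and $\mathcal M$ shatters $D$ cells at height $a/16$, then
\[
\inf_{\bar m}\sup\ \E\,\Pi\{|\bar m-m^\star|>a/20\}\ge\frac1{40}\,\pi(a,D/T).
\]
\end{theorem}

\subsubsection{Sparse additive models}

Let $\mathcal X=[-1,1]^d$ and $\nu>0$. Let $\mathcal M$ consist of the functions
\[
m(u,x)=\sum_{j\in S}m_j(u,x^j),\qquad |S|\le s,\qquad\sup|m|\le1,
\]
where each $m_j$ lies in the unit ball of the H\"older space
$C^\nu([0,1]\times[-1,1])$. The norm is the maximum of the supremum norms of the
derivatives of order less than $\nu$ and of the top-order H\"older seminorms.

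\begin{theorem}[Additive model]\label{th:add}
Let $T\ge16$ and $d\ge2$, and put
\[
\pi_T(a)=\pi\Big(a,\frac{\log d+a^{-2/\nu}}T\Big).
\]
There are $c,C>0$, depending only on $s$ and $\nu$, such that for every tail profile,
every mixing profile and every $a\in(0,1]$,
\[
\inf_{\bar m}\sup\ \E\,\Pi\{|\bar m-m^\star|>a/20\}\ge c\,\pi_T(a),
\qquad
\sup\ \E\,\Pi\{|\hat m-m^\star|>80a\}\le C\,\pi_T(a).
\]
Consequently, the minimax generalization error
$\mathcal R_T=\inf_{\bar m}\sup R(\bar m,m^\star)$ satisfies
\begin{equation}\label{eq:sq}
c\sup_{0<a\le1}a^2\pi_T(a)\le\mathcal R_T\le C\int_0^1a\,\pi_T(a)\,da.
\end{equation}
\end{theorem}

Since $\pi_T(1)\ge1/T$, the two sides of \eqref{eq:sq} never differ by more than a factor
of order $\log T$. They have the same order in all the cases of Table~\ref{tab}.

\subsection{Fast rates}

Now let $\mathcal X=\R^d$ and $m^\star(u,x)=\langle\theta(u),x\rangle$. Let $\Theta$ be
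one of the following subsets of the Euclidean unit ball:
\begin{itemize}
\item[(i)] the vectors with at most $s$ nonzero coordinates (Lasso sparsity);
\item[(ii)] the vectors with $\theta_j\ne\theta_{j-1}$ for at most $2s$ indices $j$
(total variation sparsity).
\end{itemize}
We assume that $\theta(u)\in\Theta$ and
$\|\theta(u)-\theta(u')\|_2\le L|u-u'|^\nu$, where $L\ge0$ and $\nu\in(0,1]$. In place of
a restricted eigenvalue condition on the sample, we use the population small-ball
condition of \citet{Men}: for all $t$ and all $v\in\Theta-\Theta$,
\begin{equation}\label{eq:sb}
\E|\langle X_t,v\rangle|\le\|v\|_2,\qquad
\Pb\big(|\langle X_t,v\rangle|\ge\kappa\|v\|_2\big)\ge\kappa.
\end{equation}
The covariates may have infinite variance.

\begin{theorem}[Lasso and total variation sparsity]\label{th:lin}
There are absolute constants $c,C,T_0$ with the following property. Let $T\ge T_0$,
$d\ge\max(T,s^2)$, $\kappa\in(0,1/60]$ and $u_0\in[0,1]$. Put
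$h(a)=\min\{1,(a/L)^{1/\nu}\}$, with $h\equiv1$ if $L=0$, and
\[
r_T=\sup\{a\in(0,1]:\ T\,h(a)\,I(a,1)\le s\log d\}.
\]
Then, for every tail profile and every mixing profile,
\[
c\,r_T\le\inf_{\hat\theta}\sup\ \E\|\hat\theta-\theta(u_0)\|_2\le C\kappa^{-2}r_T,
\]
where the supremum is restricted to designs satisfying \eqref{eq:sb}. The estimator
attaining the upper bound depends on $Q$ and $\beta$ only through its bandwidth. If $L=0$,
then $r_T=\omega(s\log d/T)$ and the estimator does not depend on them at all.
\end{theorem}

The three features of the model enter the equation for $r_T$ separately. Sparsity
contributes $s\log d$, time variation contributes $h(a)$, and tails and dependence
together contribute $I(a,1)$.

\begin{corollary}\label{cor:rates}
Fix the two profiles and $\nu,L,\kappa$. In the additive model, also fix $s$.
\begin{itemize}
\item[(i)] $\mathcal R_T\to0$ if and only if $\log d=o(T)$, and $r_T\to0$ if and only if
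$s\log d=o(T)$.
\item[(ii)] If $\int_0^1\Lambda Q^2<\infty$, then $\omega(x)\asymp\sqrt x$ on $(0,1]$.
Otherwise $\omega(x)/\sqrt x\to\infty$ as $x\to0$.
\item[(iii)] The orders in Table~\ref{tab} hold.
\end{itemize}
\end{corollary}

\begin{table}[ht]
\centering
\renewcommand\arraystretch{2.3}
\resizebox{\linewidth}{!}{
\begin{tabular}{|c|c|c|c|c|}
\hline
\textbf{Mixing $\beta(k)$}&\textbf{Noise}&$I(a,\mu)$&$\omega(x)$, $x\le1$&
\textbf{Additive risk} $\mathcal R_T$\\\hline
$e^{-\phi k^\eta}$&sub-Weibull, or Pareto $p>2$&$\dfrac{\mu a^2}{\Lg(\mu)^{1/\eta}}$&
$x^{1/2}$&$T^{-\frac\nu{\nu+1}}$\\\hline
$e^{-\phi k^\eta}$&Pareto $p=2$&$\dfrac{\mu a^2}{\Lg(a)\Lg(a\mu)^{1/\eta}}$&
$\big(x\Lg(x)^{1+1/\eta}\big)^{1/2}$&
$\Big(\dfrac{(\log T)^{1+1/\eta}}T\Big)^{\frac\nu{\nu+1}}$\\\hline
$e^{-\phi k^\eta}$&Pareto $1<p<2$&$\dfrac{\mu a^{q}}{\Lg(a\mu)^{1/\eta}}$&
$\big(x\Lg(x)^{1/\eta}\big)^{1/q}$&
$\Big(\dfrac{(\log T)^{1/\eta}}T\Big)^{\frac{2\nu}{q\nu+2}}$\\\hline
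$(1+k)^{-b}$&Pareto $p>1$, $p'b'\ne2$&$\mu^{b'}a^{q}$&$x^{1/q}$&
$T^{-\frac{2\nu}{q\nu+2}}+\Big(\dfrac{\log d}T\Big)^{\min\{\frac2q,\frac1{b'}\}}$\\\hline
\end{tabular}}
\caption{Exact orders. Here $\phi,\eta,b>0$, $p'=p/(p-1)$ and $b'=1+1/b$. The exponent
$q$ is $2$ in the first two rows, $p'$ in the third, and $\max(2,p'b')$ in the fourth. In
the last column, the first three rows assume $\log d\le T^\zeta$ for some
$\zeta<2/(q\nu+2)$. The fourth assumes $\log d\le T$, $p\ne2$ and $q+2/\nu\ne2b'$.}
\label{tab}
\end{table}

\begin{remark}
The first row covers the tails and mixing rates of \citet{WABL}. In that regime the rates
of independent Gaussian data are attainable with no logarithmic loss, and $d$ may grow
exponentially in a power of $T$. The next two rows show that for Pareto noise with
infinite variance, even super-exponential mixing costs a power of a logarithm. The fourth
row gives \eqref{eq:intro}. With $L=1$ and $s\log d\le T$, it also gives
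$r_T\asymp(s\log d/T)^{\nu/(q\nu+1)}$.
\end{remark}

\section{Least favourable time series}\label{sec:lf}

All our lower bounds come from one construction. Large noise values occur in long runs,
and the signal is carried by a bias in the signs of the runs.

\subsection{Design}

Fix $a,\mu\in(0,1]$. Write $w=w_a$, $V=V(a,\mu)$ and $G(v)=\Lambda(\mu v)Q(v)$, and define
the tilt $\gamma(v)=a\,G(v\vee w)/V$. The function $G$ is nonincreasing,
$V=\int_0^1G(v\vee w)Q(v)\,dv$, and $V\ge aG(w)$. Therefore
\begin{equation}\label{eq:tilt}
0\le\gamma\le1,\qquad\int_0^1\gamma Q=a,\qquad
\int_0^1\frac{\mu\gamma(v)^2}{\Lambda(\mu v)}\,dv
\le\frac{\mu a^2}{V^2}\int_0^1\frac{G(v\vee w)\,G(v)}{\Lambda(\mu v)}\,dv=I(a,\mu).
\end{equation}

Let $\rho$ be a finitely supported probability measure on $\mathcal X$, and let
$x_0\in\mathcal X$ lie outside its support. Let $B_1,\dots,B_K$ be disjoint intervals of
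$\{1,\dots,T\}$, and let the weights $\chi_t\in[0,1]$ vanish outside their union. The
parameter is a family $g=(g_1,\dots,g_K)$ of functions with $g_l(x_0)=0$ and
$|g_l|\le1/2$ on the support of $\rho$.

\paragraph{Runs.}
Take a Poisson process of \emph{runs} $(t_0,v)\in\mathbb Z\times(0,1)$ with intensity
$\mu/(2\Lambda(\mu v))$ relative to counting measure times Lebesgue measure. The run
$(t_0,v)$ covers the times $t_0,\dots,t_0+\Lambda(\mu v)-1$. Each run independently
receives a covariate $\xi\sim\rho$ and signs $S_1,\dots,S_K\in\{-1,1\}$. Given $v$ and
$\xi$, the signs are independent with means $\gamma(v)g_l(\xi)$.

\paragraph{Observations.}
A time $t$ is \emph{active} if exactly one run covers it. In that case, using the marks of
this run, we set $X_t=\xi$, and $Y_t=\frac12\chi_tQ(v)S_l$ if $t\in B_l$. If $t$ is not
active, we set $X_t=x_0$. Wherever $Y_t$ has not been defined, we set $Y_t=0$. Let $P_g$
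be the law of the sample.

\begin{proposition}\label{prop:lf}
The law $P_g$ satisfies \eqref{eq:model} and Assumptions~\ref{A1}--\ref{A3}, with
$m^\star(t/T,x)=\frac a2\chi_tg_l(x)$ for $t\in B_l$ and $m^\star=0$ at all other times.
The covariates are strictly stationary with marginal law
$p_0\rho+(1-p_0)\delta_{x_0}$, where $p_0=\frac\mu2e^{-\mu/2}\in[0.3\mu,0.5\mu]$.
Moreover,
\[
\KL(P_g,P_{g'})\le\sum_{l=1}^K\big(|B_l|\,I(a,\mu)+1\big)\int(g_l-g'_l)^2\,d\rho.
\]
\end{proposition}

\subsection{Verification of the assumptions}

We now prove Proposition~\ref{prop:lf}.

\paragraph{Stationarity and regression function.}
The process of runs and their covariates is shift invariant, so $(X_t)$ is strictly
stationary. The values $v$ of the runs covering a given time form a Poisson process on
$(0,1)$ of constant intensity $\mu/2$. So $t$ is active with probability $p_0$, and given
this event, $v$ is uniform and independent of $\xi\sim\rho$. For $t\in B_l$ and $x$ in the
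support of $\rho$, \eqref{eq:tilt} gives
\[
\E[Y_t\mid X_t=x]=\frac12\chi_tg_l(x)\int_0^1\gamma Q=\frac a2\chi_tg_l(x).
\]

\paragraph{Tails.}
If $X_t=x_0$, then $\varepsilon_t=0$. Otherwise
$|\varepsilon_t|\le Q(v)/2+1/4\le Q(v)$, and $v$ is uniform given $X_t$. So
Assumption~\ref{A3} holds.

\paragraph{$\beta$-mixing.}
Call a run a \emph{bridge} if it covers both $t$ and $t+k$. The expected number of
bridges is
\[
\int_0^1\frac{\mu(\Lambda(\mu v)-k)_+}{2\Lambda(\mu v)}\,dv
\le\frac\mu2\int_0^1\ind\{\mu v<\beta(k)\}\,dv\le\frac{\beta(k)}2.
\]
The past $(Z_i)_{i\le t}$ depends only on runs with $t_0\le t$. The future
$(Z_i)_{i\ge t+k}$ depends only on bridges and on runs with $t_0>t$. Recompute the future
with an independent copy of the marked bridges. The result has the same law as the future
and is independent of the past. It equals the future unless one of the two sets of bridges
is nonempty, which has probability at most $\beta(k)$. This proves Assumption~\ref{A2}.

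\paragraph{Divergence.}
The sample is a function of the runs meeting $\{1,\dots,T\}$, their covariates, and, for
each $l$, the signs $S_l$ of the runs meeting $B_l$. Only the conditional law of these
signs depends on $g$. The divergence between two signs with means $y,y'\in[-1/2,1/2]$ is
at most $(y-y')^2/(1-y'^2)\le\frac43(y-y')^2$. By data processing, the chain rule and
Campbell's formula,
\[
\KL(P_g,P_{g'})\le\sum_l\int_0^1\big(|B_l|+\Lambda(\mu v)\big)
\frac{\mu}{2\Lambda(\mu v)}\,\frac43\gamma(v)^2\,dv\int(g_l-g_l')^2\,d\rho.
\]
The claimed bound follows from \eqref{eq:tilt}.\qed

\section{Conclusion}\label{sec:concl}

Heavy tails and $\beta$-mixing affect sparse learning from LSTS through one explicit
function, $I(a,\mu)$. It determines the minimax frequency of errors of every size in
additive models, and the minimax rate in sparse linear models. The
Doukhan--Massart--Rio condition, known as a condition for the central limit theorem, is
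also the exact boundary beyond which no estimator of a sparse linear model keeps the
Gaussian rate.

Some questions remain. In the additive model our constants depend on $s$, and for general
profiles the squared risk is determined only up to a factor $\log T$. We do not know
whether the optimal rates can be reached in polynomial time for all profiles. Finally, the
noise in our lower bounds is centred given $X_t$, as \eqref{eq:model} requires, but not
given the past. These bounds do not apply to the smaller model with martingale-difference
noise.

\appendix

\section{Proofs of concentration inequalities}

\subsection{Proof of Proposition~\ref{prop:conc}}

Write $w=w_a$, $\tau=\tau_a$, $V=V(a,\mu)$ and $\ell=\Lambda(\mu w)$.

\textbf{Step 1: coupling.}
Cut $\{1,\dots,T\}$ into consecutive blocks of length $\ell$, the last possibly shorter.
Apply Lemma~\ref{lem:berbee} to the odd blocks, and separately to the even blocks. Each
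block differs from its copy with probability at most $\beta(\ell)\le\mu w$. On such a
block, every $W_t^i$ changes by at most $2B\tau$. Passing to the copies therefore changes
the expected maximum by at most $2B\tau\mu w\le2Ba\mu$, by Lemma~\ref{lem:I}(ii).

\textbf{Step 2: variance.}
Fix $i$. Let $Q_t$ be the quantile function of $|W_t^i|$, as in Lemma~\ref{lem:rio}, and
put $p_t=\mu\vee\Pb((t/T,X_t)\in A_i)$. Since $Q\ge1$, Assumption~\ref{A3} gives
$Q_t(p_tv)\le B\,Q(v\vee w)$ for $v\in(0,1)$. Also $Q_t=0$ on $[p_t,1]$.

By Lemma~\ref{lem:rio},
\[
|\mathrm{Cov}(W^i_t,W^i_{t'})|\le\int_0^{\beta(|t-t'|)}(Q_t^2+Q_{t'}^2),
\]
and this also holds for $t=t'$. So the variances of the block sums add up to at most
\[
4\sum_{t=1}^T\sum_{k=0}^{\ell-1}\int_0^{\beta(k)}Q_t^2
=4\sum_{t=1}^T\int_0^1\min(\Lambda,\ell)\,Q_t^2
\le4B^2\sum_{t=1}^Tp_t\int_0^1\min\big(\Lambda(p_tv),\ell\big)Q(v\vee w)^2\,dv.
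\]
As $p_t\ge\mu$, we have $\min(\Lambda(p_tv),\ell)\le\Lambda(\mu(v\vee w))$. The total is
thus at most $4B^2T(\Pi(A_i)+\mu)V$.

\textbf{Step 3: exponential moments.}
Put $\lambda=a/(8B^2V)$. By Lemma~\ref{lem:I}(ii), each centred block sum is bounded by
$2B\ell\tau\le2BV/a\le1/\lambda$. Let $\Sigma_i$ be the centred sum over the copied odd
blocks, which are independent. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives
\[
\log\E e^{\lambda\Sigma_i}\le4\lambda^2B^2T(\Pi(A_i)+\mu)V
=\frac{\lambda Ta}2\big(\Pi(A_i)+\mu\big).
\]
By Jensen's inequality,
\[
\E\max_i\Big[\Sigma_i-\frac{Ta}2\Pi(A_i)\Big]_+
\le\frac1\lambda\log\big(1+Ne^{\lambda Ta\mu/2}\big)
\le\frac{Ta\mu}2+\frac{8B^2V\log(2N)}a.
\]
The even blocks satisfy the same bound. Add the two bounds, divide by $T$, use
$V/a=a\mu/I(a,\mu)$, and add the cost of Step 1.\qed

\subsection{Proof of Corollary~\ref{cor:conc}}

Clip each $W_t^i$ to $[-\tau_a,\tau_a]$. This changes it by at most
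$(|\varepsilon_t|-\tau_a)_+$, so by \eqref{eq:bias} it changes the expected maximum by at
most $2a$. Apply Proposition~\ref{prop:conc} to the clipped variables and their negatives,
with $\mu=B=1$ and $A_i=[0,1]\times\mathcal X$. The result is
\[
2a+a+a\Big(3+\frac{16\log(4N)}{T\,I(a,1)}\Big),
\]
and $\log(4N)\le2\log(2N)$.\qed

\section{Proofs of oracle inequalities and minimax rates}

We use the following property of Definition~\ref{def:est} three times. Suppose that, for
a fixed $f\in\mathcal F$, we have $\Psi(f,g)\ge\Delta(g)-\Xi$ for all $g\in\mathcal F$,
with $\Delta\ge0$. By antisymmetry and the definition of $\hat f$,
\[
\Psi(f,\hat f)\le\max_g\Psi(g,\hat f)\le\max_g\Psi(g,f)\le\Xi.
\]
Hence
\begin{equation}\label{eq:select}
\Delta(\hat f)\le2\Xi.
\end{equation}

\subsection{Proof of Theorem~\ref{th:oracle}}

Put $x=\log(2|\mathcal F|)/T$. There is nothing to prove if $\pi(a,x)=1$. Otherwise take
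$\mu\in(\pi(a,x),1]$, so that $I(a,\mu)>x$. Fix $f\in\mathcal F$ and put
\[
e_t=(|f_t-m^\star_t|-a)_+,\qquad\bar e=\frac1T\sum_te_t,\qquad A_g=\{|f-g|>8a\}.
\]
Write $\varphi_t=\varphi_t^{f,g}$. When $\varphi_t\ne0$,
\[
\varphi_t\Big(Y_t-\frac{f_t+g_t}2\Big)
=\varphi_t\varepsilon_t+\varphi_t(m^\star_t-f_t)+\frac{|f_t-g_t|}2
\ge\varphi_t\varepsilon_t+3a-e_t.
\]
The function $\psi_a$ is odd, nondecreasing and $1$-Lipschitz. Therefore
\begin{equation}\label{eq:Psi}
\Psi(f,g)\ge\frac1T\sum_tW_t^g-\bar e,\qquad
W_t^g=|\varphi_t|\,\psi_a(\varphi_t\varepsilon_t+3a).
\end{equation}

We have $\psi_a(z+3a)\ge z+3a-(|z|-\tau_a)_+$. The centring in \eqref{eq:model} and
\eqref{eq:bias} then give $\E[W_t^g\mid X_t]\ge2a|\varphi_t|$. Since $a\le1\le\tau_a$, we
also have $|W_t^g|\le4|\varphi_t|\min(|\varepsilon_t|\vee1,\tau_a)$. Apply
Proposition~\ref{prop:conc} to the variables $-W_t^g$ with $B=4$. It provides
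$\Xi_0\ge0$ with $\E\,\Xi_0\le265a\mu$ and
\[
\Psi(f,g)\ge a\,\Pi(A_g)-\Xi_0-\bar e\qquad\text{for all }g\in\mathcal F.
\]
By \eqref{eq:select}, $\E\,\Pi(A_{\hat f})\le530\mu+2\E\bar e/a$.

Finally, $\{|\hat f-m^\star|>10a\}\subseteq A_{\hat f}\cup\{|f-m^\star|>2a\}$, and the
last set has $\Pi$-measure at most $\E\bar e/a$. Since
$\E\bar e=\int(|f-m^\star|-a)_+\,d\Pi$, it remains to let $\mu\downarrow\pi(a,x)$ and to
minimize over $f$.\qed

\subsection{Proof of Theorem~\ref{th:scales}}

Choose $k\ge0$ with $a\le a_k<2a$. Consider a point at which
$|\hat f_i-m^\star|\le10a_i$ for all $1\le i\le k$. This also holds for $i=0$, so
$|\hat f_i-\hat f_{i-1}|\le30a_i$. By induction, $\hat m_i=\hat f_i$ at this point for all
$i\le k$. The later steps move the estimate by at most $30a_k$ in total, so
$|\hat m-m^\star|\le40a_k\le80a$. Hence
\begin{equation}\label{eq:sum}
\E\,\Pi\{|\hat m-m^\star|>80a\}\le\sum_{i=1}^k\E\,\Pi\{|\hat f_i-m^\star|>10a_i\}.
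\end{equation}

(i) We may assume $\pi(a,H(a)/T)<1$. The approximation term in Theorem~\ref{th:oracle}
vanishes for $\mathcal F_{a_i}$, and $H(a_i)\le H(a)$. By Lemma~\ref{lem:I}(iv), the $i$th
term of \eqref{eq:sum} is at most $530\,(a/a_i)\,\pi(a,H(a)/T)$. The ratios $a/a_i$ add up
to at most $2$.

(ii) Both \eqref{eq:Psi} and \eqref{eq:sum} remain true with the identity in place of
$\psi_a$. At level $a_i$, choose $f\in\mathcal F_{a_i}$ with $\bar e=0$. Now
$W_t^g=\varphi_t\varepsilon_t+3a_i|\varphi_t|$. These variables have average mean
$3a_i\Pi(A_g)$ and are bounded by $4(|\varepsilon_t|\vee1)$. Apply
Corollary~\ref{cor:conc} to $W_t^g/4$ at the value $a_*$, using
$H(a_i)\le H(a_*)\le T\,I(a_*,1)$. We obtain $\Psi(f,g)\ge3a_i\Pi(A_g)-\Xi_0$ with
$\E\,\Xi_0\le152a_*$. By \eqref{eq:select}, the $i$th term of \eqref{eq:sum} is at most
$102a_*/a_i$. Summing over $i$ completes the proof.\qed

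\subsection{Proof of Theorem~\ref{th:lower}}

Take $\mu$ with $I(a,\mu)\le D/T$. Apply Proposition~\ref{prop:lf} with $\rho$ uniform on
$x_1,\dots,x_J$ and $g_l(x_i)=\sigma_{li}/8$. The resulting law $P_\sigma$ has regression
function $m_\sigma$, and its design measure $\Pi$ does not depend on $\sigma$.

If $\sigma$ and $\sigma'$ differ only at $(l,i)$, then
\[
\KL(P_\sigma,P_{\sigma'})\le\Big(\frac{2T}K\cdot\frac DT+1\Big)\frac1{16J}\le\frac3{16}.
\]
By Pinsker's inequality, their total variation distance is less than $1/3$. Let $t\in B_l$
have $\chi_t=1$. At the point $(t/T,x_i)$ the two regression functions differ by $a/8$, so
any value is more than $a/20$ away from at least one of them. The probabilities of such an
error under $P_\sigma$ and $P_{\sigma'}$ therefore add up to at least $2/3$. Averaged over
$\sigma$, the probability is at least $1/3$.

The points $(t/T,x_i)$ with $\chi_t=1$ and $i\ge1$ have total $\Pi$-mass at least
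$0.3\mu/4$. So the average over $\sigma$ of the risk is at least $\mu/40$. Take the
supremum over $\mu$.\qed

\subsection{Proof of Theorem~\ref{th:add}}

\textbf{Step 1: upper bound.}
The unit ball of $C^\nu$ on a planar rectangle has a supremum-norm $\delta$-cover of
log-cardinality at most $C_\nu\delta^{-2/\nu}$ \citep{KT}. Cover each component at radius
$a/s$ and enumerate the supports. This gives $H(a)\le C(\log d+a^{-2/\nu})$. Now apply
Theorem~\ref{th:scales}(i) and Lemma~\ref{lem:I}(iii).

\textbf{Step 2: shattering by variable selection.}
Let $K=1$, $\chi\equiv1$, $x_0=0$ and $J=\lfloor\log_2d\rfloor$. Choose
$x_1,\dots,x_J\in\{-1,1\}^d$ so that every sign pattern occurs as $(x_1^j,\dots,x_J^j)$
for some $j$. The functions $ax^j/16$ belong to $\mathcal M$ and shatter $J$ cells at
height $a/16$.

\textbf{Step 3: shattering by smooth bumps.}
Fix a $C^\infty$ function $\chi:\R\to[0,1]$, supported in $(0,1)$ and equal to $1$ on
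$[1/4,3/4]$. The functions
\[
m_\sigma(u,x)=\frac a{16}\sum_{l,i=1}^K\sigma_{li}\,\chi(Ku-l+1)\,\chi(Kx^1-i+1)
\]
have H\"older norm at most $C_\nu aK^\nu$. So they belong to $\mathcal M$ for
$K=\lfloor\min(c_\nu a^{-1/\nu},\sqrt T)\rfloor$. If $K\ge1$, take
\[
B_l=\{t:l-1<Kt/T\le l\},\qquad x_0=0,\qquad x_i=\big((i-\tfrac12)/K,0,\dots,0\big),
\]
and $\chi_t=\chi(Kt/T-l+1)$ on $B_l$. Since $T/K\ge4$, each $B_l$ has at most $2T/K$
elements, and at least $T/(4K)$ of them have $\chi_t=1$. So $K^2$ cells are shattered.

Together, Steps 2 and 3 give $D\ge c\min(T,\log d+a^{-2/\nu})$. The lower bound follows
from Theorem~\ref{th:lower} and Lemma~\ref{lem:I}(iii).

\textbf{Step 4: squared risk.}
The left side of \eqref{eq:sq} follows from Markov's inequality. For the right side,
$|\hat m-m^\star|\le31$ everywhere, so
\[
R(\hat m,m^\star)=2\cdot80^2\int_0^1a\,\E\,\Pi\{|\hat m-m^\star|>80a\}\,da.
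\]
Step 1 bounds the integrand.\qed

\subsection{Proof of Theorem~\ref{th:lin}}

In both cases, $\Theta$ is the intersection of the unit ball with a union of at most
$d^{2s}$ subspaces of dimension at most $3s$. It contains every $s$-sparse vector of the
unit ball.

\textbf{Step 1: upper bound.}
Let $\mathcal N\subset\Theta$ be a $(1/T)$-net with $|\mathcal N|\le d^{2s}(3T)^{3s}$.
Since $d\ge T$, we have $\log(2|\mathcal N|)\le9s\log d$. If $r_T=1$, any estimator with
values in $\mathcal N$ satisfies the bound.

Otherwise take $a\in(r_T,\min(1,2r_T)]$ and $h=h(a)$, so that $Th\,I(a,1)>s\log d$. Since
$I(a,1)\le a^2$, this implies $Th>2$ and $1/T\le a$. Keep only the $n$ observations with
$|t/T-u_0|\le h$. Then $n\ge Th-1\ge Th/2$, and
\begin{equation}\label{eq:ratio}
\log(2|\mathcal N|)\le18\,n\,I(a,1).
\end{equation}
Identify $\mathcal N$ with a set $\mathcal F$ of linear functions. Let $\hat\theta$ be the
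coefficient vector of $\hat f(\mathcal F,0,\mathrm{id})$, computed from these $n$
observations.

Write $\|g\|_n=n^{-1}\sum_t|g_t|$, and let $f$ correspond to a point
$\theta_f\in\mathcal N$ closest to $\theta(u_0)$. By \eqref{eq:sb},
$\E\|f-m^\star\|_n\le1/T+Lh^\nu\le2a$. For every $g\in\mathcal F$,
\[
\Psi(f,g)\ge\frac12\|f-g\|_n-\|f-m^\star\|_n-\Xi_1,\qquad
\Xi_1=\max_{g\in\mathcal F}\Big|\frac1n\sum_t\sgn(f_t-g_t)\,\varepsilon_t\Big|.
\]
Corollary~\ref{cor:conc} and \eqref{eq:ratio} give $\E\,\Xi_1\le Ca$. By
\eqref{eq:select}, $\E\|f-\hat f\|_n\le Ca$.

Next apply Corollary~\ref{cor:conc} to the variables
$\ind\{|\langle X_t,v\rangle|\ge\kappa\|v\|_2\}$ for $v\in\mathcal N-\theta_f$. The
largest deviation $\Xi_2$ of their averages satisfies $\E\,\Xi_2\le Ca$. By
\eqref{eq:sb},
\[
\|f-\hat f\|_n\ge\kappa\|\hat\theta-\theta_f\|_2\,(\kappa-\Xi_2)
\ge\kappa^2\|\hat\theta-\theta_f\|_2-2\Xi_2.
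\]
Taking expectations gives $\E\|\hat\theta-\theta(u_0)\|_2\le C\kappa^{-2}a$.

\textbf{Step 2: lower bound.}
Take $a\ge r_T/2$ with $Th(a)I(a,1)\le s\log d$. Let $\rho$, $\mathcal V$ and $A$ be given
by Lemma~\ref{lem:flat}, and let $0<\delta\le1/(2A)$. Put
$\chi(u)=(1-L|u-u_0|^\nu/a)_+$. For each $v\in\mathcal V$, apply
Proposition~\ref{prop:lf} with $\mu=1$, $x_0=0$, $K=1$ and
\[
B_1=\{t:|t/T-u_0|\le h(a)\},\qquad\chi_t=\chi(t/T),\qquad
g_1(x)=\delta\langle v,x\rangle.
\]
The coefficient path is $\theta_v(u)=\frac12a\delta\chi(u)v$. It lies in $\Theta$ and is
$\nu$-H\"older with constant at most $L$. Since $0.3\le p_0\le0.5$,
Lemma~\ref{lem:flat}(i) gives \eqref{eq:sb} with $\kappa=1/60$.

As $|B_1|\le2Th(a)+1$ and $I\le1$, all pairwise divergences are at most
$4\delta^2A^2(2s\log d+2)$. For a small absolute constant $\delta$, this is at most
$\frac14\log|\mathcal V|$. Also $|\mathcal V|\ge16$ when $T_0$ is large. By Fano's
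inequality, every rule for identifying $v$ errs with average probability at least $1/2$.
The points $\theta_v(u_0)$ are at mutual distance at least $a\delta/2$. So the minimax
risk is at least $a\delta/8$.\qed

\subsection{Proof of Corollary~\ref{cor:rates}}

(i) For fixed $a$, positivity and monotonicity of $I$ give $\pi(a,x)\to0$ as $x\to0$. By
\eqref{eq:sq} and dominated convergence, $\log d=o(T)$ implies $\mathcal R_T\to0$. The
converse follows from $\pi(1,x)\ge\min(1,x)$. The claim for $r_T$ holds because
$h(a)I(a,1)$ is positive, increasing and at most $a^2$.

(ii) The condition $I(a,1)\le x$ reads $a^2\le xV(a,1)$. Use $V\ge1$ and \eqref{eq:dmr}.

(iii) \textbf{Step 1: the information function.}
With $w=w_a$,
\[
V(a,\mu)=a\,\Lambda(\mu w)Q(w)+\int_w^1\Lambda(\mu v)Q(v)^2\,dv.
\]
For Pareto noise, $w=(a/p')^{p'}$ and $aQ(w)=p'w^{1-2/p}$.

In the first three rows, $\Lambda(v)\asymp\Lg(v)^{1/\eta}$. In the first row,
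$\Lambda(\mu)\le V\lesssim\Lg(\mu)^{1/\eta}\int_0^1\Lg^{1/\eta}Q^2$, and the integral is
finite. In the second row, $V\le\Lambda(\mu w)(2+\log(1/w))$, and the interval
$[w,\sqrt w]$ gives a lower bound of the same order. In the third row,
$V\asymp\Lambda(\mu w)w^{1-2/p}$.

In the fourth row, $\Lambda(v)\asymp v^{-1/b}$, so
$V\asymp\mu^{-1/b}\max(1,w^{1-1/b-2/p})$. These estimates give the column for $I$.
Solving $I(a,1)\asymp x$ gives the column for $\omega$.

\textbf{Step 2: the additive risk.}
For $0<a_*\le1$ and a positive exponent $\alpha\ne2$,
\begin{equation}\label{eq:power}
\sup_{0<a\le1}a^2\min\{1,(a_*/a)^\alpha\}
\asymp\int_0^1a\min\{1,(a_*/a)^\alpha\}\,da\asymp a_*^{\min(2,\alpha)}.
\end{equation}
In the fourth row, $\pi_T(a)$ has the order of a sum of two such minima, with
\[
(a_*,\alpha)=\Big(\big(\tfrac{\log d}T\big)^{1/q},\ \frac q{b'}\Big)
\qquad\text{and}\qquad
(a_*,\alpha)=\Big(T^{-\nu/(q\nu+2)},\ \frac{q+2/\nu}{b'}\Big).
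\]
The excluded parameter values are exactly those with $\alpha=2$. Now \eqref{eq:sq} and
\eqref{eq:power} give the stated rate, because a term $T^{-1/b'}$ is absorbed by the term
in $\log d$.

In the first three rows, let $\ell_T$ be $1$, $(\log T)^{1+1/\eta}$ and
$(\log T)^{1/\eta}$ respectively, and put $\bar a=(\ell_T/T)^{\nu/(q\nu+2)}$. Then
$\pi_T(c\bar a)=1$ for a small constant $c$, which gives the lower bound. Conversely, fix
a small $\delta>0$. For $a\ge1/T$ and $x\ge1/T$, Step 1 gives
\[
\pi(a,x)\lesssim\min\{1,(x\ell_T/a^q)^{1-\delta}\}.
\]
By \eqref{eq:power}, the right side of \eqref{eq:sq} is at most of order
\[
T^{-2}+\bar a^2+\Big(\frac{\ell_T\log d}T\Big)^{2(1-\delta)/q}.
\]
Since $1-\zeta>q\nu/(q\nu+2)$, the term $\bar a^2$ dominates when $\delta$ is small.\qed

\section{Useful lemmas}

\begin{lemma}\label{lem:I}
Let $a,\mu\in(0,1]$, $x>0$ and $\lambda\ge1$.
\begin{itemize}
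\item[(i)] $1\le V(a,\mu)<\infty$, and $V$ is nonincreasing in each argument.
\item[(ii)] $w_a\tau_a\le a$ and $\Lambda(\mu w_a)\tau_a\le V(a,\mu)/a$.
\item[(iii)] $\pi(a,x)\ge\min(1,x)$ and $\pi(a,\lambda x)\le\lambda\pi(a,x)$.
\item[(iv)] If $\lambda a\le1$ and $\pi(a,x)<1$, then
$\pi(\lambda a,x)\le\pi(a,x)/\lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) holds because $\Lambda$ and $Q$ are nonincreasing and at least $1$, and $Q$ is
integrable. Part (ii) follows by integrating over $(0,w_a)$. Part (iii) follows from
$I(a,\mu)\le\mu$ and $I(a,\mu/\lambda)\le I(a,\mu)/\lambda$.

For (iv), concavity of $w\mapsto\int_0^wQ$ gives $w_{\lambda a}\ge\lambda w_a$. When
$\lambda\mu\le1$, the substitution $v=\lambda v'$ then gives
$V(\lambda a,\mu)\le\lambda V(a,\lambda\mu)$, that is,
$I(a,\lambda\mu)\le I(\lambda a,\mu)$. Now suppose $I(\lambda a,\mu)\le x$, and put
$\lambda'=\min(\lambda,1/\mu)$. Then $I(a,\lambda'\mu)\le I(\lambda'a,\mu)\le x$. So
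$\min(\lambda\mu,1)\le\pi(a,x)<1$, which forces $\mu\le\pi(a,x)/\lambda$.
\end{proof}

\begin{lemma}[\citealp{Berbee}; see also \citealp{DMR95}]\label{lem:berbee}
Let $U_1,\dots,U_n$ take values in Polish spaces. On an extension of the probability space
there are independent $U_1^*,\dots,U_n^*$ such that $U_i^*$ has the law of $U_i$ and
$\Pb(U_i^*\ne U_i)\le\beta\big((U_1,\dots,U_{i-1}),U_i\big)$.
\end{lemma}

\begin{lemma}[\citealp{Rio93}]\label{lem:rio}
For a bounded real random variable $U$, let $Q_U(v)=\inf\{z\ge0:\Pb(|U|>z)\le v\}$. For
any two such variables,
\[
|\mathrm{Cov}(U,U')|\le2\int_0^{\beta(U,U')}Q_U(v)\,Q_{U'}(v)\,dv.
\]
\end{lemma}

Rio's inequality has the upper limit $2\alpha(U,U')$, where $\alpha$ is the strong mixing
coefficient, and $2\alpha\le\beta$.

The last lemma provides a well-conditioned design on which exponentially many sparse
linear forms are uniformly bounded. It lets Theorem~\ref{th:lin} hold without any
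regularity condition on the profiles.

\begin{lemma}\label{lem:flat}
There are absolute constants $A\ge1$ and $d_0$ such that, if $d\ge\max(d_0,s^2)$, there
exist a probability measure $\rho$ on $\{-1,1\}^d$ and a set $\mathcal V$ of $s$-sparse
unit vectors with the following properties.
\begin{itemize}
\item[(i)] For all $v\in\Theta-\Theta$,
$\int\langle x,v\rangle^2d\rho\le4\|v\|_2^2$ and
$\rho\{|\langle x,v\rangle|\ge\|v\|_2/4\}\ge1/16$.
\item[(ii)] $\log|\mathcal V|\ge(s\log d)/32$, and distinct elements of $\mathcal V$ are
at distance at least $1$.
\item[(iii)] $|\langle x,v\rangle|\le A$ for all $v\in\mathcal V$ and all $x$ in the
support of $\rho$.
\end{itemize}
\end{lemma}

\begin{proof}
Form $s$ disjoint groups of $k=\lfloor d/s\rfloor$ coordinates. To each word in
$\{1,\dots,k\}^s$, associate the vector with one entry $s^{-1/2}$ in each group. A Hamming
ball of radius $s/2$ contains at most $2^sk^{s/2}$ words. Greedy selection therefore gives
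a $1$-separated set $\mathcal V_0$ with
$\log|\mathcal V_0|\ge s\log(\sqrt k/2)\ge(s\log d)/8$.

Let $\rho$ be the empirical measure of $n=\lceil C_1s\log d\rceil$ independent uniform
points of $\{-1,1\}^d$. For a fixed unit vector $v$ and a uniform point $x$, the
Paley--Zygmund inequality gives $\Pb(|\langle x,v\rangle|\ge1/2)\ge3/16$. By the Hoeffding
and Bernstein inequalities, with probability at least $1-2e^{-2c_1n}$,
\[
\rho\{|\langle x,v\rangle|\ge1/2\}\ge1/8\qquad\text{and}\qquad
\int\langle x,v\rangle^2d\rho\le2,
\]
where $c_1>0$ is absolute. The set $\Theta-\Theta$ lies in a union of at most $d^{4s}$
subspaces of dimension at most $6s$. Take a $(1/32)$-net of the unit sphere of each, with
at most $65^{6s}$ points. If $C_1$ is a large absolute constant, the two inequalities hold
on all these nets with probability at least $1-e^{-c_1n}$.

On this event, every unit vector $v$ of one of the subspaces has $L^2(\rho)$ norm at most
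$\sqrt2/(1-1/32)\le2$. If $v'$ is the nearest point of the net of that subspace, Markov's
inequality gives $\rho\{|\langle x,v-v'\rangle|>1/4\}\le1/16$. This proves (i) on the
event.

Let $\mathcal V$ consist of those $v\in\mathcal V_0$ that satisfy (iii). Fix an absolute
constant $\delta>0$ with $\delta\le c_1/2$ and $\delta n\le(s\log d)/16$. Choose $A$ with
$1-2e^{-A^2/2}\ge e^{-\delta}$. By Hoeffding's inequality, each $v\in\mathcal V_0$ belongs
to $\mathcal V$ with probability at least $e^{-\delta n}$. The ratio
$|\mathcal V|/|\mathcal V_0|$ lies in $[0,1]$, so it is at least $e^{-\delta n}/2$ with
probability at least $e^{-\delta n}/2$. For large $d_0$, this probability exceeds
$e^{-c_1n}$. Hence some realization satisfies both (i) and
$\log|\mathcal V|\ge(s\log d)/16-\log2$, which gives (ii).
\end{proof}

\end{document}
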